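\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{On slow convergence for the length of the longest common subsequences of several words in hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $LC_n$ be the length of the longest common subsequences of $m$ words of length $n$, emitted jointly over a finite alphabet by a finite, irreducible and aperiodic hidden Markov chain, and let $\gamma^*=\lim \E[LC_n]/n$. For each $m\ge5$, we construct such a model, with dependent words and asymmetric emissions, in which $\gamma^*-\E[LC_n]/n$ has order $n^{-1/\lceil m/2\rceil}$, up to logarithmic factors. Thus the rate $\sqrt{\ln n/n}$ fails for five words, and no positive exponent is valid for all $m$. Conversely, every such model converges at rate $O((\ln n/n)^{1/(m+1)})$, so the worst-case exponent is of order $1/m$.

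\medskip
\noindent\emph{Keywords:} Longest Common Subsequences; Rate of Convergence; Hidden Markov Model; Multiple Words; Lower Bounds

\noindent\emph{Mathematics Subject Classification:} Primary 60C05; Secondary 60J10, 60K35
\end{abstract}

\section{Introduction}

Given $m\ge2$ sequences $X^r=(X^r_i)_{i\ge1}$, $1\le r\le m$, over a finite alphabet, let $LC_n$ be the largest length of a word which is a subsequence of $X^r_1,\dots,X^r_n$ for every $r$. For two independent words with iid letters, the convergence of $\E[LC_n]/n$ to a constant $\gamma^*$ goes back to Chv\'atal and Sankoff~\cite{CS}, and Alexander~\cite{A94} showed that
\begin{equation}\label{alex}
0\le\gamma^*-\frac{\E[LC_n]}{n}\le C\sqrt{\frac{\ln n}{n}}.
\end{equation}
Other proofs and extensions are in~\cite{R,LMT}. For several independent words, see~\cite{KS,GHI}.

Words that are worth aligning are usually dependent. With this in mind, Houdr\'e and Kerchev~\cite{HK} considered two words emitted by one hidden Markov chain. For a stationary chain with symmetric emissions they proved
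\begin{equation}\label{hk}
0\le\gamma^*-\frac{\E[LC_n]}{n}\le 2\beta^*+C\sqrt{\frac{\ln n}{n}},
\end{equation}
where $\beta^*$ is a mixing coefficient between the two words and does not depend on $n$. Asymmetric emissions bring a second correction term. Khalifa~\cite{K} recently carried the independent, identically distributed case over to weighted edit distances.

One may hope that both corrections are artifacts, and that the rate in~\eqref{alex} follows from the hidden Markov structure alone. That structure provides superadditivity, geometric mixing in time and a Hoeffding inequality, whatever the number of words. Our main result, in Section~\ref{s:slow}, shows that it does not provide the rate. For every $m\ge5$ there is a finite hidden Markov model with $m$ words in which
\[
\gamma^*-\frac{\E[LC_n]}{n}=n^{-1/\lceil m/2\rceil+o(1)}.
\]
We know of no earlier finite-state example converging more slowly than $n^{-1/2}$. Section~\ref{s:rate} shows that every model has exponent at least $1/(m+1)$, and that independent words satisfy~\eqref{alex} in the stationary case, even when their laws differ. The slowdown is therefore due to the dependence between the words. Our examples need five words and are not symmetric. For two words, the worst-case exponent is only located between $1/3$ and $1/2$.

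The mechanism is the following. A common subsequence has a reading position in each word, and the differences between these positions act as counters. Since the words share their randomness, the letters can test whether a counter is zero. With five words, we force a good subsequence to pass $D$ tokens cyclically among three counters. Creating the tokens costs about $D$ matches, while each round takes time of order $D$ and loses about $\sqrt D$ matches. The total loss is then of order $\min_D(D+n/\sqrt D)\asymp n^{2/3}$. Nesting such cycles gives the other exponents.

Several ingredients have precedents. Disjoint periodic lines along which travel is cheap go back to Hedlund~\cite{H}, and related constructions give slow homogenization in~\cite{C}. Gamarnik~\cite{G} encoded counters by dynamics which change on the faces of an orthant. Section~\ref{s:rate} compares two scales, as in~\cite{R}, and uses Alexander's convex hull approximation~\cite{A97}.

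\emph{Below, $c$ and $C$ are positive constants which may depend on the model and may change from line to line. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the $\ell^1$ norm, $e_j$ for the basis vectors and $\one$ for a vector of ones. Vectors are compared coordinatewise.}

\section{Mean convergence}\label{s:mean}

By a \emph{hidden Markov model with $m$ words} we always mean the following. The chain $Z=(Z_i)_{i\ge1}$ is finite, time homogeneous, irreducible and aperiodic. Given $Z$, the vectors $(X^1_i,\dots,X^m_i)$ are independent, the law of the $i$th depends only on $Z_i$, and the letters belong to a finite alphabet. For $m=2$ this is the model of~\cite{HK}, and the coupling argument used there gives the next statement.

\begin{prop}\label{p:mean}
The limit $\gamma^*=\lim\E[LC_n]/n$ exists, and $\E[LC_n]\le\gamma^*n$ if $Z$ is stationary. Changing the initial distribution changes $\E[LC_n]$ by at most $C$.
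\end{prop}

\begin{proof}
In the stationary case $\E[LC_n]$ is superadditive and Fekete's lemma applies. Two copies of the model with different initial distributions can be coupled so that their states and letters agree after a time $\tau$ of finite mean. The two values of $LC_n$ then differ by at most $m\tau$.
\end{proof}

\begin{rem}\label{r:two}
(i) The coefficient $\beta^*$ in~\eqref{hk} is the total variation distance between the joint law of the two infinite words and the product of their laws. In a stationary model both measures are ergodic, the second being emitted by two independent copies of $Z$. They are thus equal or mutually singular, and $\beta^*\in\{0,1\}$. So the upper bound in~\eqref{hk} is informative only for independent words.

(ii) No exponent larger than $1/2$ holds for all models. If two independent iid words are uniform on $\{a,b\}$ and on $\{a,b'\}$, with $b\ne b'$, then $LC_n$ is the minimum of two independent binomial variables, and $\gamma^*n-\E[LC_n]\asymp\sqrt n$. Corrections of this order also occur when one word is periodic~\cite{BC}.
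\end{rem}

\section{Slow convergence}\label{s:slow}

Here is the main result.

\begin{thm}\label{t:slow}
For every $m\ge5$ there is a hidden Markov model with $m$ words such that, for every initial distribution and all large $n$,
\begin{equation}\label{main}
\frac{c}{n^{1/\lceil m/2\rceil}(\ln n)^3}\le\gamma^*-\frac{\E[LC_n]}{n}\le\frac{C}{n^{1/\lceil m/2\rceil}}.
\end{equation}
\end{thm}

The proof rests on an optimization problem for counters, which we first solve and then encode in words. Let $(S_t)_{t\ge0}$ be a simple symmetric random walk with $S_0=0$.

\begin{defn}
A \emph{mode} $\mu$ of level $k$ has a \emph{guard} $G_\mu\subset\Z^{2k+1}$ and a \emph{velocity} $v_\mu\in G_\mu$. At level $0$ there is one mode, $R$, with $G_R=\{0\}$ and $v_R=0$. At level $k\ge1$, write points as $(y',a,b)$ with $y'\in\Z^{2k-1}$. The modes are those of level $k-1$, called \emph{old}, together with two new ones:
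\[
\begin{array}{c|c|c}
\text{mode}&\text{guard}&\text{velocity}\\ \hline
\mu\text{ old}&y'\in G_\mu&(v_\mu,-1,1)\\
A_k&y'\in\Z\one,\ a=0&(\one,0,-1)\\
B_k&y'\in\Z\one,\ b=0&(-\one,1,0)
\end{array}
\]
\end{defn}

Every guard is defined by equations of the forms $y_r=y_{r'}$ and $y_r=0$, with at least one of the second form. Also $\|v_\mu\|\le1$, and $G_R=\{y_1=0\}$ at every level.

\begin{defn}
A \emph{run} of level $k$ on $[s,t]$ consists of $N\ge0$ \emph{legs}, with integer times
\[
s=t_0\le s_1\le t_1\le\dots\le s_N\le t_N\le s_{N+1}=t.
\]
Leg $i$ has a mode $\mu_i$, starts at time $s_i$ from a point $p_i\in G_{\mu_i}$, and ends at time $t_i$ at $p_i'=p_i+(t_i-s_i)v_{\mu_i}$. With $p_0'=p_{N+1}=0$, the \emph{jumps} and their sum are
\[
J_i=1+(s_{i+1}-t_i)+\|p_{i+1}-p_i'\|,\qquad J=\sum_{i=0}^NJ_i.
\]
The \emph{toll} of leg $i$ is $|S_{t_i}-S_{s_i}|$ if $\mu_i=R$, and zero otherwise. The \emph{cost} $M$ of the run is $J$ plus the sum of the tolls. Its \emph{duration} is $T=t-s$.
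\end{defn}

\begin{lem}\label{l:runs}
Let $k\ge1$ and $\kappa=(k+1)/(k+2)$.

(a) On every interval of $\Z_+$ of duration $T\ge1$ there is a nonrandom run of level $k$ with $\E[M]\le CT^\kappa$.

(b) For large $n$, with probability at least $1-1/n$, every run of level $k$ on a subinterval of $[0,n]$ satisfies $T\le C(\ln n)^2M^{1/\kappa}$.
\end{lem}

\begin{proof}
(a) The statement holds for $k=0$ and $\kappa=1/2$, using a single leg. Assume it for $k-1$, put $D=\lceil T^\kappa\rceil$, and perform $\lfloor T/(3D)\rfloor$ rounds of duration $3D$. In the first third of a round, use the run of level $k-1$, with $(a,b)=(D-\tau,\tau)$ at elapsed time $\tau$. This at most doubles its jumps. Then go from $(0,0,D)$ to $(D\one,0,0)$ in mode $A_k$, and on to $(0,D,0)$ in mode $B_k$. Each round has mean cost at most $CD^{k/(k+1)}$, and the two ends of the interval add at most $CD$. Hence $\E[M]\le C(D+TD^{-1/(k+1)})\le CT^\kappa$.

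\medskip
(b) \emph{Step 1: the geometry of level one.} Number the three coordinates, and the modes $R,A_1,B_1$, by $0,1,2\in\Z/3\Z$. Mode $j$ then has guard $y_j=0$ and velocity $e_{j+2}-e_{j+1}$.

To \emph{merge} a run, replace each maximal succession of legs of the same mode by one leg with the same initial point, initial time and final time. The final point moves by at most the sum of the suppressed jumps. So $J$ does not increase, and $M$ at most doubles.

Consider a merged run. The sum of the coordinates is constant on leg $i$. Call it $\phi_i$. Then $|\phi_{i+1}-\phi_i|\le3J_i$ and $|\phi_i|\le3J$. Define $\sigma_i\in\{-1,1\}$ by $\mu_{i+1}=\mu_i+\sigma_i$ for $1\le i<N$, and let $\sigma_0=\sigma_N=1$.

Let leg $i$ have mode $j$. Because of the neighboring guards, coordinate $j-\sigma_{i-1}$ of $p_i$ is at most $J_{i-1}$ in absolute value, and coordinate $j+\sigma_i$ of $p_i'$ is at most $J_i$ in absolute value. On the leg, $y_{j+1}+y_{j-1}=\phi_i$. Hence $y_{j+1}$ starts within $J_{i-1}$ of $\phi_i(1+\sigma_{i-1})/2$ and ends within $J_i$ of $\phi_i(1-\sigma_i)/2$. Since it decreases at unit speed,
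\begin{equation}\label{leg}
\Big|t_i-s_i-\frac{\sigma_{i-1}+\sigma_i}{2}\,\phi_i\Big|\le J_{i-1}+J_i,
\qquad\text{and so}\qquad t_i-s_i\le4J.
\end{equation}

Call leg $i$ \emph{long} if $\sigma_{i-1}=\sigma_i$, and \emph{short} otherwise. The residues $\nu_i=\mu_i-\sigma_i$ satisfy $\nu_i-\nu_{i-1}=-(\sigma_{i-1}+\sigma_i)$ modulo $3$. This is $0$ for a short leg and $\sigma_i$ for a long one. Therefore successive long legs with a common value of $\sigma_i$ go through the three modes cyclically.

\medskip
\emph{Step 2: the case $k=1$.} Let $Q=\lceil20\ln n\rceil$, and let $\mathcal E_n$ be the event that, for all integers $0\le s\le n$ and $1\le D\le2n$,
\begin{equation}\label{good}
\max_{0\le j<Q}|S_{s+3jD+D}-S_{s+3jD}|\ge\sqrt D/2.
\end{equation}
Since $\E[S_D^4]\le3D^2$, the Paley--Zygmund inequality gives $\mathbb P(|S_D|\ge\sqrt D/2)\ge3/16$. The increments in~\eqref{good} are independent, so $\mathbb P(\mathcal E_n^c)\le2n(n+1)(13/16)^Q\le1/n$ for large $n$. We work on $\mathcal E_n$ from now on.

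We may assume that the run is merged. Divide its long legs into consecutive groups of $3Q$, leaving out fewer than $3Q$. For a group with first leg $i$ and last leg $i'$, let $D=|\phi_i|$, and let $H$ be $J_{i-1}+\dots+J_{i'}$ plus the tolls of legs $i,\dots,i'$. The values of $H$ over all groups add up to at most $2M$. We claim that
\begin{equation}\label{claim}
\sqrt D\le50QH.
\end{equation}

This is clear if $D\le8H$, so let $D>8H$. For $i\le l\le i'$ we have $|\phi_l-\phi_i|\le3H$. Durations are nonnegative, so by~\eqref{leg} every long leg $l$ of the group has $\sigma_l=\operatorname{sign}\phi_i$ and a duration within $4H$ of $D$. In particular $D\le2n$, and by Step~1 every third long leg has mode $R$. The short legs and the pauses between legs $i$ and $i'$ last at most $3H$ in total.

Number the long legs of mode $R$ in the group by $0\le j<Q$, and let the first one start at time $s$. The $j$th starts within $12QH$ of $s+3jD$ and ends within $12QH$ of $s+3jD+D$. Its toll is at most $H$, and $S$ has unit steps. So~\eqref{good} gives $\sqrt D/2\le H+24QH$, which proves~\eqref{claim}.

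By~\eqref{leg}, \eqref{claim} and $D\le3M$, the long legs of a group last at most $3Q(D+4H)\le CQ^2H\sqrt M$ in total. The long legs left out last at most $12QM$, and all short legs and pauses at most $3M$. Thus $T\le CQ^2M^{3/2}$.

\medskip
\emph{Step 3: induction.} Let $k\ge2$. From a run of level $k$, form a run of level $1$ as follows. On legs with an old mode, replace the mode by $R$ and $(y',a,b)$ by $(0,a,b)$. On the other legs, replace $A_k,B_k$ by $A_1,B_1$ and $(\eta\one,a,b)$ by $(\eta,a,b)$. A point $y'$ in a guard of level $k-1$ has a zero coordinate, so
\begin{equation}\label{zero}
|\eta|\le\|y'-\eta\one\|,\qquad\|y'\|\le2\|y'-\eta\one\|.
\end{equation}
By the first inequality no jump increases. Merge the new run, and let $T_1,T_2,\dots$ be the durations of its legs of mode $R$. By~\eqref{leg}, $T_l\le4M$. The coordinates $a$ and $b$ start and end at zero, so the total times spent in modes $A_1$ and $B_1$ are each within $M$ of $\sum_lT_l$. Hence
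\begin{equation}\label{balance}
T\le3\sum_lT_l+3M.
\end{equation}

Each $T_l$ is the duration of a maximal succession of old legs in the original run. Keeping only the coordinates $y'$ turns this succession into a run of level $k-1$, of cost $M_l$, say. The second inequality in~\eqref{zero} controls its first and last jumps, and gives $\sum_lM_l\le2M$. By induction $T_l\le C(\ln n)^2M_l^{(k+1)/k}$, whence
\[
T_l=T_l^{k/(k+1)}\,T_l^{1/(k+1)}\le C(\ln n)^2M_l\,M^{1/(k+1)}.
\]
Summing over $l$ and using~\eqref{balance} finishes the proof.
\end{proof}

We now construct the words. Fix $k\ge1$, let $m=2k+3$, and consider the modes of level $k$. Word $m$ will be a clock, words $1,\dots,m-2$ will carry the counters, and word $m-1$ will collect the tolls.

For $y\in\Z^{m-2}$, let $\hat y=(y,y_1,0)\in\Z^m$. Put
\begin{align*}
\hat G_\mu&=\{\hat y:y\in G_\mu\},&u_\mu&=0\qquad(\mu\ne R),\\
\hat G_R&=\{z\in\Z^m:z_1=z_m=0\},&u_R&=2e_{m-1}-e_2.
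\end{align*}
Each $\hat G_\mu$ contains $\hat v_\mu$ and $u_\mu$. It is defined by $z_m=0$ and by equations $z_r=z_{r'}$, where $(r,r')$ ranges over a set $I_\mu$ of pairs.

Let $W(x)=\sum_rw_rx_r$, where $w_1=w_{m-1}=w_m=1$ and $w_{2j}=w_{2j+1}=2\cdot3^{j-1}$ for $1\le j\le k$. Since $w_{2j}=w_{m-1}+w_1+\dots+w_{2j-1}$, we have $W(\hat v_\mu)=W(u_\mu)=0$ for all $\mu$. The \emph{steps}
\[
d_\mu(t)=3\cdot\one+\hat v_\mu+(S_{t+1}-S_t)u_\mu
\]
therefore all have the same weight $W(d_\mu(t))=\omega:=3W(\one)$. All their coordinates are at least $1$.

Each $\hat G_\mu$ contains $e_{2k}$ or $e_{2k+1}$, so we can fix points $o_\mu\in\hat G_\mu$ whose weights differ pairwise by more than $\omega^2$. Let $\Lambda$ be a large odd integer, and let $(\xi_i)_{i\ge0}$ be iid fair bits, independent of $S$. Call $x\in\Z_+^m$ a \emph{site}, of mode $\mu$ and time $t\in\Z_+$, if $x_m=3t$ and
\begin{gather}
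x\equiv o_\mu+t(3\cdot\one+\hat v_\mu)+S_tu_\mu\pmod\Lambda,\label{cong}\\
\xi_{x_r}=\xi_{x_{r'}}\quad\text{for all }(r,r')\in I_\mu.\label{test}
\end{gather}

\begin{lem}\label{l:sep}
Let $\Lambda$ be large enough. If $x\le x'$ are sites, of modes $\mu,\mu'$ and times $t,t'$, and if $W(x'-x)\le\omega$, then $\mu'=\mu$, and either $x'=x$ or $x'=x+d_\mu(t)$.
\end{lem}

\begin{proof}
We have $\|x'-x\|\le\omega$ and $0\le t'-t\le\omega$. By~\eqref{cong},
\[
W(x'-x)-(t'-t)\omega\equiv W(o_{\mu'})-W(o_\mu)\pmod\Lambda.
\]
Both sides are bounded independently of $\Lambda$, so they are equal. The left side is at most $\omega^2$ in absolute value, hence $\mu'=\mu$. Now~\eqref{cong} gives $x'-x\equiv\sum_{t\le\tau<t'}d_\mu(\tau)$, which is an equality for the same reason. Taking weights shows that $t'-t\le1$.
\end{proof}

Fix such a $\Lambda$, and let
\[
\zeta_i=\big(i\bmod3\Lambda,\ \xi_i,\ S_{\lfloor i/3\rfloor}\bmod\Lambda\big),\qquad i\ge0.
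\]
This is a time homogeneous Markov chain on a finite set $\Sigma$. It is irreducible, because $(1,1)$ and $(1,-1)$ generate $(\Z/\Lambda\Z)^2$. There is a nonrandom set $\mathcal T\subset\Sigma^m$ such that $x$ is a site if and only if $(\zeta_{x_1},\dots,\zeta_{x_m})\in\mathcal T$.

The alphabet consists of $\mathcal T$ and of $m$ further letters $\#_1,\dots,\#_m$. Each word is a concatenation of \emph{cells}, numbered $0,1,2,\dots$. Cell $i$ of word $r$ lists once, in a fixed order, the elements of $\mathcal T$ whose $r$th component is $\zeta_i$. It is then padded with $\#_r$ up to length $\lambda_i$. The $\lambda_i$ are common to all the words, iid, uniform on $\{\operatorname{card}\mathcal T,\operatorname{card}\mathcal T+1\}$, and independent of $(\xi,S)$.

This is a hidden Markov model. Its hidden state consists of $\zeta_i$, $\lambda_i$ and the position within the current cell $i$. The hidden chain is irreducible. It is aperiodic because changing one $\lambda_i$ changes the length of a cycle by one.

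Let $K_n$ be the length of the longest common subsequences of the $m$ words formed by cells $0,\dots,3n$, and let $\Delta_n=n+1-K_n$. Padding letters are never matched, so $K_n$ depends only on $(\xi,S)$. By recording the cells in which its letters are found, a common subsequence gives a nondecreasing sequence of sites in $[0,3n]^m$. These sites are distinct, since a site determines its letter and that letter occurs only once in a cell. Conversely, any sequence of sites in this cube which increases strictly in every coordinate gives a common subsequence.

\begin{lem}\label{l:def}
For large $n$, $cn^\kappa(\ln n)^{-3}\le\E[\Delta_n]\le Cn^\kappa$, where $\kappa=(k+1)/(k+2)$.
\end{lem}

\begin{proof}
\emph{Upper bound.} Take the run on $[0,n]$ given by Lemma~\ref{l:runs}(a). Let leg $i$ have mode $\mu$. Both $\hat p_i$ and $o_\mu+s_i\hat v_\mu+S_{s_i}u_\mu$ lie in $\hat G_\mu$. So some $z_i\in\hat G_\mu$ with $\|z_i-\hat p_i\|\le\Lambda$ is congruent to the second vector modulo $\Lambda$. Start from $3s_i\one+z_i$ and take the steps $d_\mu(t)$, $s_i\le t<t_i$. The points visited satisfy~\eqref{cong}, and $x_r=x_{r'}$ for $(r,r')\in I_\mu$. Those lying in $\Z_+^m$ are therefore sites. The last one is within $\Lambda$ plus twice the toll of $3t_i\one+\hat p_i'$.

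List these points, leg after leg. There are at least $n-J$ of them, and they increase strictly along each leg. Consider the transitions from one leg to the next, including those from $0$ to the first point and from the last point to $3n\one$. Their number and their total norm are at most $CM$.

Keep a point if it is at most $3n\one$ and if, in every coordinate, it exceeds $0$ and all earlier points. In a given coordinate, the distance below the running maximum increases only at transitions, by at most $CM$ in total. At any other point which is not a new maximum, it decreases by at least one. So at most $CM$ points fail to be new maxima. The coordinate never exceeds $3n+CM$, so at most $CM$ new maxima exceed $3n$. The points kept give a common subsequence. Hence $\Delta_n\le CM$, and $\E[\Delta_n]\le Cn^\kappa$.

\medskip
\emph{Lower bound.} If $K_n=0$, then $\Delta_n=n+1$. Otherwise let $x^1\le\dots\le x^K$, with $K=K_n$, be the sites of a longest common subsequence. Since $W(3n\one)=\omega n$,
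\begin{equation}\label{waste}
\omega\Delta_n=W(x^1)+W(3n\one-x^K)+\sum_{j<K}\big(W(x^{j+1}-x^j)-\omega\big).
\end{equation}
By Lemma~\ref{l:sep} all the terms are nonnegative integers, and in particular $\Delta_n\ge0$. Cut the sequence wherever $W(x^{j+1}-x^j)>\omega$. This gives \emph{strings}, each of which has one mode $\mu$ and advances by the steps $d_\mu(t)$. Give the size $1+\|x'-x\|$ to the gap from the end $x$ of a string to the start $x'$ of the next. Do the same for the initial gap from $0$ and the final gap to $3n\one$. By~\eqref{waste}, the gaps have total size at most $C(\Delta_n+1)$.

The \emph{position} of a site $x$ of time $t$ is $z=x-3t\one$. Call a string of mode $\mu$ \emph{proper} if its first position lies in $\hat G_\mu$, in which case all its positions do. Along an improper string, $x_r-x_{r'}$ is a nonzero constant for some $(r,r')\in I_\mu$. Since $\max(x_r,x_{r'})$ increases strictly, each site tests a fresh bit in~\eqref{test}. So, given $S$, a mode and a starting point, the probability that $\ell$ successive points pass the test is at most $2^{-\ell}$. By a union bound, with probability at least $1-1/n$, every improper string starting in $[0,3n]^m$ has at most $C\ln n$ sites. On this event, delete the improper strings. The gaps of the remaining sequence have total size
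\begin{equation}\label{gaps}
\Gamma\le C(\Delta_n+1)\ln n.
\end{equation}

We turn this sequence into a run on $[0,n]$. A string of mode $\mu\ne R$ becomes a leg, by keeping its times and the first $m-2$ coordinates of its positions. Next consider a maximal succession of strings of mode $R$, going from position $z$ at time $s$ to position $z'$ at time $t$. Let $H$ be the total size of the gaps inside it and next to it. Then
\[
\|z'-z-(t-s)\hat v_R-(S_t-S_s)u_R\|\le CH.
\]
The linear form $z_{m-1}-z_1$ vanishes at $0$ and on $\hat G_\mu$ for every $\mu\ne R$. Its absolute value at $z$ and at $z'$ is therefore at most $CH$. It also vanishes at $\hat v_R$, and equals $2$ at $u_R$. Hence $|S_t-S_s|\le CH$. Replace the whole succession by one leg of mode $R$ on $[s,t]$, started from the first $m-2$ coordinates of $z$. Its toll, and the displacement of the final point, are at most $CH$.

The resulting run has cost at most $C\Gamma$. By Lemma~\ref{l:runs}(b) and~\eqref{gaps}, with probability at least $1-2/n$,
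\[
\Delta_n+1\ge c\,n^\kappa(\ln n)^{-1-2\kappa}.
\]
Since $\Delta_n\ge0$ always and $\kappa<1$, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:slow}]
Repeating a word does not change $LC_n$, so it suffices to treat $m=2k+3$. By Proposition~\ref{p:mean}, we may start the model at the beginning of cell $0$. Let $N_n$ be the number of complete cells among the first $n$ letters. It is independent of $(\xi,S)$, and $cn\le N_n\le n$ for large $n$. By Wald's identity, $\E[N_n]=n/\E[\lambda_0]+O(1)$. Moreover $|LC_n-K_{\lfloor N_n/3\rfloor}|\le C$. Therefore
\[
\E[LC_n]=\frac{n}{3\E[\lambda_0]}-\E\big[\Delta_{\lfloor N_n/3\rfloor}\big]+O(1).
\]
Condition on $N_n$ and apply Lemma~\ref{l:def}. This gives $\gamma^*=1/(3\E[\lambda_0])$, and then~\eqref{main}, because $1-\kappa=1/(k+2)=1/\lceil m/2\rceil$.
\end{proof}

\begin{rem}
By~\eqref{paulin} below, $LC_n$ has standard deviation $O(\sqrt n)$ in every hidden Markov model. In the models above, the bias $\gamma^*n-\E[LC_n]$ thus exceeds the random fluctuations by a power of $n$. In particular $(LC_n-\gamma^*n)/\sqrt n\to-\infty$ in probability.
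\end{rem}

\section{Rate of convergence}\label{s:rate}

We next show that the exponent in Theorem~\ref{t:slow} has the right order in $m$. No symmetry is assumed, and the hypothesis below always holds with $p=1$.

\begin{thm}\label{t:rate}
Consider a hidden Markov model with $m$ words which, in the stationary version, fall into $p\ge1$ mutually independent groups. Then, for every initial distribution and all $n\ge2$,
\[
-\frac Cn\le\gamma^*-\frac{\E[LC_n]}{n}\le C\Big(\frac{\ln n}{n}\Big)^{1/(m-p+2)}.
\]
\end{thm}

Words read at distant positions are nearly independent, and this suggests an induction on the number of groups. For a partition $\mathcal P$ of $\{1,\dots,m\}$, take one independent two-sided stationary copy of the model for each block, and read word $r$ from the copy of its block. For $x\le y$ in $\R^m$, let $L(x,y)$ be the length of the longest common subsequences of the words $(X^r_i)_{x_r<i\le y_r}$.

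Let $V$ be the space of vectors that are constant on each block, and $V_+$ its nonnegative part. Let $\Pi:\R^m\to V$ average over each block. With $U$ uniform on $V\cap[0,1)^m$ and independent of the words, set
\[
F(x,y)=F_{\mathcal P}(x,y)=\E[L(x+U,y+U)].
\]
Then $|F-\E[L]|\le2m$, and $F=\E[L]$ at integer points. The function $F$ is $1$-Lipschitz in each argument for $|\cdot|$. For $x\le y\le z$ and $v\in V$,
\[
F(x,y)+F(y,z)\le F(x,z),\qquad F(x+v,y+v)=F(x,y).
\]
For $u\in V_+$, let $f(u)=F(0,u)$ and $g(u)=\lim_{s\to\infty}f(su)/s$. Both functions are superadditive, $g$ is positively homogeneous, and $0\le f(u)\le g(u)\le|u|$.

The probabilistic input is the following lemma, which is proved in the Appendix.

\begin{lem}\label{l:tools}
(a) Let $x\le y$ and $T=|y-x|$. There is a continuous nondecreasing path from $x$ to $y$ such that, for any successive points $x=z_0,z_1,\dots,z_K=y$ on it,
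\[
F(x,y)\le\sum_{l=1}^KF(z_{l-1},z_l)+C\sqrt{K(K+T)\ln(T+3)}.
\]

(b) Let $h\ge1$, $z\le z'$, $|z'-z|\le h$ and $|z-\Pi z|\ge4m^2h$. There is a partition $\mathcal Q$, with one more block than $\mathcal P$, such that $|F_{\mathcal P}-F_{\mathcal Q}|\le C$ both at $(z,z')$ and at $(z/2,z'/2)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Put $\psi_d(t)=(t+3)^{(d+1)/(d+2)}(\ln(t+3))^{1/(d+2)}$. We prove by induction on $d\ge0$ that, for every partition with $m-d$ blocks,
\begin{align}
g(u)-f(u)&\le C\psi_d(|u|),&&u\in V_+,\label{ind1}\\
F(x,y)&\le2F(x/2,y/2)+C\psi_d(|y-x|),&&x\le y.\label{ind2}
\end{align}
The theorem then follows from Proposition~\ref{p:mean} and from~\eqref{ind1}, applied to $u=n\one$ and the partition into independent groups.

\medskip
\emph{Step 1: halving far arcs.} Take the path of Lemma~\ref{l:tools}(a), and let $h=\psi_d(T)$, so that $\ln(T+3)\le h\le T+3$. Call a point $z$ \emph{near} if $|z-\Pi z|\le4m^2h$. Call an arc of the path \emph{far} if none of its interior points is near. For near points $a\le b$, the vector $\Pi(b-a)\in V_+$ has norm $|b-a|$, and
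\begin{equation}\label{near}
|F(a,b)-f(\Pi(b-a))|\le Ch.
\end{equation}
The points $a/2$ and $b/2$ are then near as well.

Divide the path into at most three arcs. To an arc from $a$ to $b$ assign the value $F(a,b)$ or, at our choice if the arc is far, the value $2F(a/2,b/2)$. We claim that $F(x,y)$ is at most $Ch$ plus the sum of the values.

If $d=0$, every point is near, far arcs are single points, and the claim is Lemma~\ref{l:tools}(a) with $K\le3$. Let $d\ge1$. Cut the chosen far arcs into pieces of norm at most $h$, so that the path has $K\le C(T+3)/h$ pieces in all. For each of these small pieces, Lemma~\ref{l:tools}(b) and the induction hypothesis~\eqref{ind2} for $\mathcal Q$ give
\[
F(z,z')\le2F(z/2,z'/2)+C\psi_{d-1}(h).
\]
Add these bounds along each chosen arc, using superadditivity. With the error from Lemma~\ref{l:tools}(a), the total error is at most
\[
CK\psi_{d-1}(h)+C(T+3)\Big(\frac{\ln(T+3)}{h}\Big)^{1/2}
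\le C(T+3)\Big(\frac{\ln(T+3)}{h}\Big)^{1/(d+1)}=Ch.
\]

\medskip
\emph{Step 2: proof of~\eqref{ind1}.} Consider the path from $0$ to $u\in V_+$. Let $a$ be its last near point with $|a|\le|u|/2$, and $b$ its first near point with $|b|\ge|u|/2$. The arc from $a$ to $b$ is far, so Step~1 and~\eqref{near} yield
\begin{equation}\label{split}
f(u)\le f(\Pi a)+2f\big(\Pi(b-a)/2\big)+f(u-\Pi b)+C\psi_d(|u|).
\end{equation}
This splits $u$ into four vectors of $V_+$, each of norm at most $|u|/2$.

Now suppose that $t:=|u|/(2m+2)\ge1$, and choose $s\ge1$ with $f(su)/s\ge g(u)-1$. Starting from $su$, apply~\eqref{split} to every vector of norm larger than $t$, until none is left. Among the split vectors with norm in $(2^jt,2^{j+1}t]$, none descends from another, so there are at most $s|u|/(2^jt)$ of them. The total error is thus at most
\[
Cs|u|\sum_{j\ge0}\frac{\psi_d(2^{j+1}t)}{2^jt}\le Cs\,\psi_d(|u|).
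\]
Divide by $s$, and apply Carath\'eodory's theorem for cones to the points $(w,f(w))\in\R^{m+1}$, where $w$ ranges over the final vectors. We obtain $w_1,\dots,w_{m+1}\in V_+$, of norm at most $t$, and $\alpha_i\ge0$ such that
\[
u=\sum_i\alpha_iw_i,\qquad g(u)\le\sum_i\alpha_if(w_i)+C\psi_d(|u|).
\]
Let $u'=\sum_i(\alpha_i-\lfloor\alpha_i\rfloor)w_i$, so that $|u'|\le|u|/2$. By superadditivity,
\[
f(u)\ge f(u')+\sum_i\lfloor\alpha_i\rfloor f(w_i),\qquad
g(u')\ge\sum_i(\alpha_i-\lfloor\alpha_i\rfloor)f(w_i).
\]
Hence $g(u)-f(u)\le g(u')-f(u')+C\psi_d(|u|)$. Iterating until the norm drops below $2m+2$ proves~\eqref{ind1}.

\medskip
\emph{Step 3: proof of~\eqref{ind2}.} If the path from $x$ to $y$ has no near point, then~\eqref{ind2} is given by Step~1. Otherwise let $a$ and $b$ be its first and last near points, and let $w=\Pi(b-a)$. By Step~1,
\[
F(x,y)\le2F(x/2,a/2)+F(a,b)+2F(b/2,y/2)+Ch.
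\]
By~\eqref{ind1}, $f(w)\le g(w)=2g(w/2)\le2f(w/2)+Ch$. With~\eqref{near}, this gives $F(a,b)\le2F(a/2,b/2)+Ch$. Superadditivity now yields~\eqref{ind2}.
\end{proof}

\begin{rem}
(i) Let $\theta_m$ be the supremum of the $\theta$ such that $\gamma^*-\E[LC_n]/n=O(n^{-\theta})$ in every hidden Markov model with $m$ words. Theorems~\ref{t:slow} and~\ref{t:rate}, with Remark~\ref{r:two}(ii), give
\[
\frac1{m+1}\le\theta_m\le\min\Big(\frac12,\frac1{\lceil m/2\rceil}\Big),\qquad m\ge2.
\]
We do not determine $\theta_m$ exactly, nor whether $\theta_m=1/2$ for $m\le4$.

(ii) For $m=2$, Theorem~\ref{t:rate} removes both $\beta^*$ and the symmetry assumption from~\eqref{hk}, with the exponent $1/3$ in place of $1/2$. For $p=m$ it gives the rate~\eqref{alex}. In particular, the words of Theorem~\ref{t:slow} recover that rate once they are made independent, each keeping its own law.
\end{rem}

\appendix
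\section{Appendix}

We use the following consequence of Paulin's inequality~\cite[Corollary~2.10]{P}, see also~\cite[Lemma~3.1]{HK}. Let $(Y_i)$ be a finite, irreducible and aperiodic Markov chain. There is $\tau<\infty$ such that, for every $N$ and every function $\Phi$ with $|\Phi(y)-\Phi(y')|\le\sum_{i\le N}c_i\one_{y_i\ne y_i'}$,
\begin{equation}\label{paulin}
\mathbb P\big(|\Phi(Y_1,\dots,Y_N)-\E[\Phi(Y_1,\dots,Y_N)]|\ge t\big)\le2\exp\Big(-\frac{2t^2}{\tau\sum_ic_i^2}\Big),\qquad t>0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:tools}]
(a) The hidden states and letters of all the copies form a finite Markov chain, which is irreducible and aperiodic on its support. For integer points $z\le z'$, apply~\eqref{paulin} to $L(z,z')$, with $c_i$ the number of $r$ such that $z_r<i\le z_r'$. Then $\sum_ic_i^2\le m|z'-z|$. There are at most $(T+2)^{2m}$ pairs of integer points between $\lfloor x\rfloor$ and $\lfloor y\rfloor$. By a union bound, there is a realization of the words in which
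\begin{equation}\label{unif}
L(z,z')\le F(z,z')+C\sqrt{(1+|z'-z|)\ln(T+3)}
\end{equation}
for all real $x\le z\le z'\le y$, and in which also $F(x,y)\le L(x,y)+C\sqrt{(1+T)\ln(T+3)}$.

In this realization, take the polygonal path from $x$ to $y$ through the index vectors of a longest common subsequence. Every coordinate increases strictly as the path arrives at one of these vectors. So each of them lies in one of the boxes $(z_{l-1},z_l]$, and $L(x,y)\le\sum_lL(z_{l-1},z_l)$. Now~\eqref{unif} and the Cauchy--Schwarz inequality give the claim.

(b) Some coordinate of $z$ differs from its block average by at least $4mh$. When the coordinates of this block are sorted, two consecutive ones therefore differ by at least $4h$. Split the block there to obtain $\mathcal Q$. The two parts read the common copy of the model during time ranges separated by at least $3h$, and by at least $3h/2$ for the halved points. The law of $Z_i$ converges geometrically to the stationary law, uniformly in the initial state. By the Markov property, the joint law of the letters read by the two parts is thus within $Ce^{-ch}$, in total variation, of the product of its marginals. This product is their law under $\mathcal Q$. Since $L\le h+1$, we get $|F_{\mathcal P}-F_{\mathcal Q}|\le4m+C(h+1)e^{-ch}\le C$ in both cases.
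\end{proof}

\end{document}
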